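# No finite lifting is exact for the nontrivial Gaussian $\ell_q$-optimization thresholds, $0<q<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $\beta n$-sparse vectors from $\alpha n$ Gaussian linear equations by global $\ell_q$-minimization. Stojnic's lifting method gives values of $\alpha$ that suffice for sectional, strong and weak recovery. He asked how close these are to the truth and suggested nested liftings as a way to find out. We construct a rigorous hierarchy of nested bounds $\alpha_1,\alpha_2,\dots$ whose first member is his, and prove that it never terminates. Each threshold has an explicit critical sparsity above which it equals $1$. For every $0<q<1$ and every $\beta$ below that sparsity, $\alpha_1>\alpha_2>\cdots$, so no member of the hierarchy equals the true threshold. The same holds for the sectional and strong thresholds at $q=1$.

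We also treat the two ends of the range of $q$, for fixed $\beta$. As $q\to0$, the error of the sectional bound $\alpha_1$ has exact order $q$, the same order as its whole distance from the $\ell_0$ limit $2\beta$. As $q\to1$, the true weak threshold improves on that of $\ell_1$ by an explicit multiple of $(1-q)\log\log\frac1{1-q}$, up to $O(1-q)$.

**Index Terms:** sparse recovery; $\ell_q$-minimization; nested lifting; replica symmetry breaking.

## 1 Introduction

Let $A$ be an $m\times n$ matrix with independent standard normal entries. We are given
$$y=A\tilde x,$$
where $\tilde x$ has at most $k$ nonzero entries, and we wish to find $\tilde x$. Throughout, $m=\lceil\alpha n\rceil$, $k=\lfloor\beta n\rfloor$ and $n\to\infty$. The letter $g$ denotes a standard normal variable or vector, and $|\cdot|$ is the Euclidean norm.

The usual approach is to minimize the $\ell_1$ norm over all solutions [4]. For a fixed $\tilde x$ its performance is known exactly [6, 18]. The transition from failure to success occurs at
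$$\alpha_{\ell_1}(\beta)=\min_{\nu\ge0}\Big\{\beta(1+\nu^2)+(1-\beta)E(|g|-\nu)_+^2\Big\}.\tag{1}$$
The directions that cause failure form a convex cone, and for convex cones Gordon's escape theorem [8] is sharp [1]. Convexity is lost if we ask for many signals to be recovered at once, or if we replace $\ell_1$ by $\ell_q$ with $q<1$. These are the cases studied here.

## 2 $\ell_q$-minimization

For $0<q\le1$, say that $\tilde x$ is *recovered* if it is the unique solution of
$$\min\ \sum_i|x_i|^q\quad\text{subject to}\quad Ax=A\tilde x .$$
We fix $\beta$ and express thresholds in terms of $\alpha$, so smaller is better. Each threshold is the infimum of those $\alpha\in(0,1]$ for which the following holds with probability tending to one.

- *Sectional*, $\alpha_{sec}$: all vectors supported on a fixed set of size $k$ are recovered.
- *Strong*, $\alpha_{str}$: all $k$-sparse vectors are recovered.
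- *Weak*, $\alpha_{weak}$: $\tilde x$ is recovered, for any deterministic sequence of $k$-sparse $\tilde x$. We write $\alpha_{flat}$ when $\tilde x$ is restricted to have $k$ nonzero entries of equal magnitude.

Put $M_q=E|g|^q$ and $N_q=\sup_{\theta\ge0}(\theta^q-E|\theta+g|^q)$. Define $\tau_q$ by $E|g|^q1_{|g|>\tau_q}=M_q/2$. The *critical sparsities* are
$$\bar\beta_{sec}=\tfrac12,\qquad \bar\beta_{str}=P(|g|>\tau_q),\qquad \bar\beta_{weak}=\frac{M_q}{M_q+N_q}.\tag{2}$$
For larger $\beta$ the corresponding thresholds equal $1$. Indeed, a uniformly random direction in $\ker A$ is uniform on the sphere, and by the law of large numbers it already causes failure. In the weak case it does so for a flat signal.

Sufficient conditions for $\ell_q$ recovery were obtained from restricted isometries by Chartrand and Staneva [5]. Wang, Xu and Tang [23] gave further bounds and found $\bar\beta_{sec}$ and $\bar\beta_{str}$. Stojnic applied Gordon's theorem in [19]. In [21] he improved on this with the exponential, or *lifted*, comparison that he had used for $\ell_1$ in [20]. His sectional and strong bounds become exact as $q\to0$. He considered exactness for other $q$ less likely, and left open how much further nesting would gain. Replica computations for $\ell_q$-minimization appear in [11, 24], and a general program of nested lifting appears in [22].

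For each threshold $\alpha_\bullet$ we define bounds $\alpha_r^\bullet$ that use $r$ nested levels, with $r=1$ giving the bound of [21]. We prove the following.

1. If $0<q<1$ and $0<\beta<\bar\beta_\bullet$, then
$$1>\alpha_1^\bullet>\alpha_2^\bullet>\alpha_3^\bullet>\cdots>\alpha_\bullet .$$
In the sectional and strong cases $q=1$ is allowed as well (Theorems 2, 4 and 5).
2. For fixed $\beta<1/2$ and $q\to0$, both $\alpha_1^{sec}-\alpha_{sec}$ and $\alpha_1^{sec}-2\beta$ have exact order $q$ (Theorem 3).
3. For fixed $\beta$ and $q\to1$, we determine the true weak threshold up to $O(1-q)$ (Theorem 6).

Several ideas come from spin glass theory. Lemma 1 is a bound of Guerra's type [10]. It is proved by adding equations one at a time as in [7], and it uses ultrametricity to obtain a one-sided bound, as Mourrat does in [13]. The control formula in Lemma 2 follows [2], and its martingale form is close to [14].

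The nearest precedent for our main result is the theorem of Auffinger, Chen and Zeng [3] that the Sherrington–Kirkpatrick ground state needs infinitely many levels. We take from it the idea of inserting a short final level. Here the lifting parameters and the Lagrange multipliers may also run off to infinity. That is how one level becomes exact at $q=0$, and it has to be excluded for $q>0$. Variational formulas for related models were conjectured in [12] and are given in the preprints [15]. We do not use them.

Section 3 develops the method and applies it to the sectional threshold. Sections 4 and 5 treat the strong and weak thresholds. Section 6 states what remains open.

## 3 Nested lifting of the sectional threshold

### 3.1 Sectional threshold preliminaries

Let $\mathcal K$ be the fixed support, and set
$$S_{sec}=\Big\{x:\ |x|=1,\ \sum_{i\in\mathcal K}|x_i|^q\ge\sum_{i\notin\mathcal K}|x_i|^q\Big\},\qquad \xi_{sec}=\min_{x\in S_{sec}}|Ax|.$$
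By the null space criterion [9], sectional recovery holds if and only if $\xi_{sec}>0$.

If $m<2k\le n$, take a uniformly random unit kernel vector supported on $\mathcal K$ and $k$ further fixed coordinates. By symmetry it lies in $S_{sec}$ with probability at least $1/2$. Hence, for $\beta\le1/2$,
$$\alpha_{str}\ge\alpha_{sec}\ge2\beta.\tag{3}$$

A *lift with $r$ levels* is a list $\zeta=((c_1,v_1),\dots,(c_r,v_r))$ with $0\le c_1\le\dots\le c_r<\infty$, $v_j\ge0$ and $T=\sum v_j>0$. We identify it with the step function on $[0,T)$ taking the values $c_j$ on consecutive intervals of lengths $v_j$. Put $Z(t)=\int_0^t\zeta$. For a function $F$ on Euclidean space, let
$$\mathcal L_{c,v}F(x)=\frac1c\log Ee^{cF(x+\sqrt v\,g)},\qquad \Phi_\zeta[F]=\mathcal L_{c_1,v_1}\cdots\mathcal L_{c_r,v_r}F(0).$$
For $c=0$ the operator is plain expectation. The functional $\Phi_\zeta$ is monotone, and it is additive over functions of separate coordinates. In one dimension, Gaussian integration gives
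$$\Phi_\zeta\Big[\frac{x^2}{2d}\Big]=\frac12\int_0^T\frac{dt}{d-\int_t^T\zeta}\qquad\text{if }d>Z(T)\text{ or }d<0.\tag{4}$$

The equations enter our bounds through
$$Q_\alpha(\zeta)=\inf_{b>0}\Big\{\frac b2+\frac\alpha2\int_0^T\frac{dt}{b+Z(t)}\Big\}.$$
This is continuous, concave and strictly increasing in $\alpha$, with $Q_0=0$. For $\alpha>0$, let $b$ be the minimizer and put $\sigma=1/(b+Z)$. Then $\alpha\int\sigma^2=1$. Completing a square shows that
$$Q_\alpha(\zeta)=\max\Big\{\alpha\int_0^T\big(\psi-\tfrac12Z\psi^2\big)\,dt:\ \alpha\int_0^T\psi^2\,dt=1\Big\},\tag{5}$$
with the maximum at $\psi=\sigma$.

### 3.2 Lower-bounding $\xi_{sec}$

The following bound holds for any set, so it will serve for all three thresholds.

**Lemma 1.** *Let $S_n$ be nonempty closed subsets of the unit sphere of $\mathbb R^n$. Let $\zeta$ be a lift with $0<c_1<\dots<c_r$ and all $v_j>0$. Suppose that*
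$$\Delta:=Q_\alpha(\zeta)+\frac{Z(T)}2-\limsup_n\frac1n\Phi_\zeta\Big[h\mapsto\sqrt n\max_{x\in S_n}h\cdot x\Big]>0 .$$
*Then, for every $\eta>0$, we have $\min_{S_n}|Ax|\ge(\Delta/\sqrt T-\eta)\sqrt n$ except with probability exponentially small in $n$.*

We use three published facts.

**(F1)** [16, Theorems 2.9 and 4.4; 17]. Let $(u_\lambda)_{\lambda\in\mathbb N^r}$ be the Ruelle probability cascade with parameters $c_1/M<\dots<c_r/M<1$. Let $h(\lambda)=\sum_j\sqrt{v_j}\,g_{\lambda_1\dots\lambda_j}$, with independent standard normal vectors, and write its covariance as $p(\lambda,\lambda')\,\mathrm{Id}$. For Lipschitz $F$, the variable $\log\sum u_\lambda e^{MF(h(\lambda))}$ has mean $M\Phi_\zeta[F]$. Its variance is bounded in terms of the cascade parameters alone. If $\lambda,\lambda'$ are sampled independently with weights proportional to $u_\lambda e^{MF(h(\lambda))}$, then on average $P(p(\lambda,\lambda')\le t)=\zeta(t)/M$ for $0\le t<T$.

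**(F2)** [16, Theorem 3.2]. Take a random Hamiltonian on a finite set of unit vectors. Add to it an independent centered Gaussian process with covariance $n^{3/4}\sum_{j\ge1}4^{-j}y_j^2(x\cdot x')^j$. Suppose the log-partition function has variance $O(n)$, uniformly over $y_j\in[0,3]$. Then, for independent $y_j$ uniform on $[1,2]$, the error in each Ghirlanda–Guerra identity tends to zero in mean. The proof in [16] uses only that the configurations have equal norm.

**(F3)** [16, Theorems 2.13, 2.14, 2.16 and 2.17]. A limiting array of overlaps $x^i\cdot x^j$ that satisfies these identities is nonnegative. If $\mu$ is the distribution function of one overlap, the array is a limit in law of cascade arrays whose distribution functions tend to $\mu$.

*Proof of Lemma 1.* Fix $\varepsilon\in(0,1)$ and $M>c_r$, and put $\chi=\Delta/T$. Let $\Sigma\subset S_n$ be an $\varepsilon$-net with at most $(3/\varepsilon)^n$ points. For $s\in[0,1]$ let $N$ be Poisson with mean $\alpha ns$, and let $A_0,A_1,\dots$ be independent Gaussian rows. Define
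$$\varphi(s)=E\log\sum_{\lambda,\ x\in\Sigma}u_\lambda\exp\Big(-\frac M{2\chi}\sum_{i=1}^N(A_i\cdot x)^2+M\sqrt{n(1-s)}\,h(\lambda)\cdot x+H^{pert}(x)\Big),$$
where $H^{pert}$ is the process in (F2). By Jensen's inequality, the perturbation changes $\varphi$ by $o(n)$, and adding one row changes it by at most $M/2\chi$.

The logarithm has variance $O(n)$. The cascade and its fields contribute $O(1)$ by (F1). The rows and the perturbation contribute $O(n)$ by the Gaussian Poincaré inequality, since the gradient in the rows is at most $M/\chi$ times the operator norm of the matrix they form. The Poisson variable contributes $O(n)$. Thus (F2) applies.

Write $\langle\cdot\rangle$ for the Gibbs average. Poisson differentiation and Gaussian integration by parts give
$$\frac{\varphi'(s)}n=\alpha E\log Y-\frac{M^2}2E\big\langle T-(x\cdot x')\,p(\lambda,\lambda')\big\rangle,\qquad Y=\big\langle e^{-M(A_0\cdot x)^2/2\chi}\big\rangle .$$
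This is bounded uniformly in $n$, $s$ and the $y_j$. We claim that, for each $s\in(0,1)$,
$$\limsup_n\frac{\varphi'(s)}{Mn}\le-\frac{Z(T)}2-Q_\alpha(\zeta)+\frac{\chi T}2.\tag{6}$$
If (6) failed, (F2) would give a subsequence and deterministic choices of the $y_j$ along which it still fails and the Ghirlanda–Guerra identities hold in the limit. We may assume that the overlap arrays converge. Let $\mu$ be as in (F3), and put $\omega=M\mu$ and $\Omega(\rho)=\int_\rho^1\omega$.

The moments of $Y\in(0,1]$ are expectations of bounded continuous functions of the overlaps, and $E\log^2Y$ is bounded by Jensen's inequality. So $E\log Y$ is continuous in the law of the array. For a cascade array with distribution function $\mu$, it equals $\Phi_\mu[-Mx^2/2\chi]$. By (F3) and (4),
$$E\log Y\to-\frac M2\int_0^1\frac{d\rho}{\chi+\Omega(\rho)}.$$
For the second term, the probability of a union is at least that of either event. By (F1), therefore,
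$$\liminf E\big\langle T-(x\cdot x')p\big\rangle\ge\int_0^1\!\!\int_0^T\max\Big(\mu(\rho),\frac{\zeta(t)}M\Big)dt\,d\rho=\frac1M\Big(Z(T)+\iint(\omega-\zeta)_+\Big).$$

Let $\tau:[0,1]\to[0,T]$ be the inverse of $t\mapsto\alpha\int_0^t\sigma^2$. Then $\tau'=1/(\alpha\sigma(\tau)^2)$, and pointwise in $\rho$,
$$\frac\alpha{\chi+\Omega}\ge\frac2{\sigma(\tau)}-\tau'(\chi+\Omega),\qquad\int_0^T(\omega-\zeta(t))_+\,dt\ge\omega\tau-Z(\tau).$$
Add these and integrate. Since $\int\tau'\Omega=\int\tau\omega$, the unknown $\omega$ cancels. By (5),
$$\frac\alpha2\int\frac{d\rho}{\chi+\Omega}+\frac12\iint(\omega-\zeta)_+\ge\alpha\int_0^T\big(\sigma-\tfrac12Z\sigma^2\big)dt-\frac{\chi T}2=Q_\alpha(\zeta)-\frac{\chi T}2.$$
This proves (6).

At the endpoints,
$$\varphi(1)\ge-\frac M{2\chi}E\min_\Sigma|Ax|^2-o(n),\qquad\varphi(0)\le n\log\frac3\varepsilon+M\Phi_\zeta\big[\sqrt n\max_{S_n}h\cdot x\big]+o(n).$$
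Integrate (6) and then let $M\to\infty$. This gives $\liminf n^{-1}E\min_\Sigma|Ax|^2\ge\Delta^2/T$. The minimum is a $1$-Lipschitz function of $A$, and $\min_{S_n}|Ax|\ge\min_\Sigma|Ax|-\varepsilon\|A\|$. Gaussian concentration, with $\varepsilon$ small, completes the proof. $\square$

### 3.3 Reduction to one coordinate

A *scalar model* consists of a probability measure $\pi$ on a compact metric space $\Theta$ of types, and a continuous constraint function
$$f:\Theta\times\mathbb R\times\{\pm1\}\to\mathbb R^d,\qquad|f(\theta,w,e)|\le C(1+|w|),\qquad f(\theta,0,1)\ge0.$$
Inequalities between vectors are componentwise. The mark $e$ is needed only for the strong threshold. The sectional model is
$$\Theta=\{\pm1\},\qquad\pi(+1)=\beta,\qquad f(\theta,w)=\theta|w|^q.\tag{7}$$

For $\gamma\ge0$ and $\nu\in[0,\infty)^d$, set
$$U_\theta(w)=\max_e\nu\cdot f(\theta,w,e),\qquad F_\theta(h)=\sup_w\Big\{hw-\frac{\gamma+Z(T)}2w^2+U_\theta(w)\Big\}\ge0,$$
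$$D(\zeta,\gamma,\nu)=\frac\gamma2+\int\Phi_\zeta[F_\theta]\,d\pi,\qquad K(\zeta)=\inf_{\gamma,\nu}D(\zeta,\gamma,\nu).$$
Taking $\nu=0$ and using (4) gives $0\le K\le Q_1$. We can therefore define $\alpha(\zeta)\in[0,1]$ and $\alpha_r$ by
$$Q_{\alpha(\zeta)}(\zeta)=K(\zeta),\qquad\alpha_r=\inf\{\alpha(\zeta):\ \zeta\text{ has at most }r\text{ levels}\}.\tag{8}$$
Replacing every $(c_j,v_j)$ by $(c_j/s,s^2v_j)$ multiplies both $K$ and $Q_\alpha$ by $s$, so it preserves $\alpha(\zeta)$.

Consider the model (7) and the single level $(c_3,1)$. In the notation of [21], $Q_\alpha=-I_{sph}$ and $K=I_{sec}-c_3/2$, with $b=-2\widehat\gamma_{sph}$ and $\gamma=2\gamma_{sec}-c_3$. The integrals diverge for $\gamma<0$. Thus $\alpha_1$ is exactly the lifted bound of [21].

We will use three conditions on a model.

- **(A)** Some random pair $(W,e)$, coupled with $\theta\sim\pi$, has $EW^2<1$ and $Ef(\theta,W,e)>0$.
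- **(B)** There is an atom $\theta_0$ of $\pi$ such that, for every $\nu$, either $U_\theta(w)\ge0$ for all $\theta,w$, or $U_{\theta_0}(w)-\Gamma w^2/2$ fails to be concave for every $\Gamma>0$.
- **(C)** For some $\nu$ we have $\int EU_\theta(g)\,d\pi<0$.

Take $\theta\sim\pi$, a uniform variable and a Brownian motion $B$, all independent. Let $\mathcal F_t$ be generated by the first two and by $B$ up to time $t$. For $W\in L^2(\mathcal F_T)$, put $W_t=E[W\mid\mathcal F_t]$ and
$$J_\zeta(W)=E[WB_T]-\frac12\int_0^T\zeta(t)\,E(W-W_t)^2\,dt.$$
For deterministic $\psi$ we have $J_\zeta(\int\psi\,dB)=\int(\psi-Z\psi^2/2)$. A pair $(W,e)$, with $e$ any random mark, is *feasible* if $EW^2\le1$ and $Ef(\theta,W,e)\ge0$. It is *strictly feasible* if these inequalities are strict.

**Lemma 2.** *We have*
$$D(\zeta,\gamma,\nu)=\sup_{W,e}\Big\{J_\zeta(W)+\frac\gamma2(1-EW^2)+\nu\cdot Ef(\theta,W,e)\Big\}.\tag{9}$$
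*Under (A), the infimum defining $K(\zeta)$ is attained. It equals the supremum of $J_\zeta(W)$ over feasible pairs, and also over strictly feasible pairs.*

*Proof.* For smooth Lipschitz $F$, the recursion defining $\Phi_\zeta[F]$ solves $\Phi_t+\frac12(\Phi_{xx}+\zeta\Phi_x^2)=0$. For bounded adapted $u$ and $X_t=B_t+\int_0^t\zeta u$, Itô's formula gives
$$E\Big[F(X_T)-\frac12\int\zeta u^2\Big]=\Phi_\zeta[F]-\frac12E\int\zeta\,\big(u-\Phi_x(t,X_t)\big)^2.$$
Hence $\Phi_\zeta[F]$ is the supremum of the left side over $u$. By uniform approximation, this holds for every Lipschitz $F$.

Apply it to $F(h)=\max_{|w|\le R}\{hw+V(w)\}$ with $V$ continuous. For a given choice $W$ of $w$, the best control is $u_t=W_t$. Thus
$$\Phi_\zeta[F]=\sup_{|W|\le R}E\Big[WB_T+\frac12\int\zeta W_t^2+V(W)\Big].\tag{10}$$
For $V$ of at most quadratic growth, we may let $R\to\infty$, using monotone convergence on the left and $L^2$ approximation on the right. Conditioning on $\theta$ and using $EW^2-EW_t^2=E(W-W_t)^2$ gives (9).

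The uniform variable lets us choose at time zero between any two pairs with prescribed probabilities. So the set of attainable values of $(J_\zeta(W),EW^2,Ef)$ is convex. Feasible pairs have $J_\zeta\le\sqrt T$, and (A) is Slater's condition. Finite-dimensional Lagrange duality gives the remaining claims. $\square$

**Lemma 3.** *Let $\theta^{(n)}\in\Theta^n$ have empirical laws tending to $\pi$. Let $S_n$ be closed sets of unit vectors such that each $x\in S_n$ admits marks with*
$$\sum_if\big(\theta_i^{(n)},\sqrt n\,x_i,e_i\big)\ge-o(n),$$
*uniformly in $x$. If $\alpha>\alpha_r$, then $\ker A$ meets $S_n$ with exponentially small probability. Moreover, $\alpha_r$ is upper semicontinuous in $\pi$, and (C) implies $\alpha_1<1$.*

*Proof.* Choose $\zeta,\gamma,\nu$ with $D(\zeta,\gamma,\nu)<Q_\alpha(\zeta)$, and discard empty levels. By (9) and (5), the inequality survives a small increase of $\gamma$ and of the $c_j$. So we may assume $\gamma>0$ and $0<c_1<\dots<c_r$.

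Now $F_\theta(h)\le h^2/(\gamma+2Z(T))+C$. By (4) and dominated convergence, $\Phi_\zeta[F_\theta]$ is continuous in $\theta$. This proves upper semicontinuity. For $x\in S_n$,
$$\sqrt n\,h\cdot x\le\sum_iF_{\theta_i^{(n)}}(h_i)+\frac n2(\gamma+Z(T))+o(n),$$
so Lemma 1 applies with $\Delta\ge Q_\alpha-D>0$.

Finally, take the single level $(0,1)$ and $\nu$ from (C). As $s\downarrow0$,
$$D(\zeta,1,s\nu)=1+s\int EU_\theta(g)\,d\pi+o(s)<1=Q_1(\zeta).\qquad\square$$

### 3.4 The best lift with $r$ levels exists

The next lemma shows that sending lifting parameters to infinity gains nothing. Levels with very large parameters measure local dimension. A strictly feasible set has full dimension, whereas the equations supply only the fraction $\alpha$.

**Lemma 4.** *Assume (A) and $0<\alpha_r<1$. Then $\alpha(\zeta)=\alpha_r$ for some lift with at most $r$ levels.*

*Proof.* Write $\alpha=\alpha_r$. Choose lifts $\zeta_i$ with $\alpha(\zeta_i)\to\alpha$, rescaled so that $K(\zeta_i)=Q_{\alpha(\zeta_i)}(\zeta_i)=1$. Along a subsequence, all their parameters converge in $[0,\infty]$.

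The levels with bounded $c_j$ occupy an initial interval $[0,t_i)$. On the remainder $[t_i,T_i)$ we have $\zeta_i\ge M_i\to\infty$. Either interval may be empty. The minimizing $b$ is at most $2$, so $\int_0^{t_i}dt/(2+Ct)$ is bounded, and hence so is $t_i$. The initial levels therefore converge to a lift $\zeta^\circ$ of some length $t^\circ$. If $t^\circ=0$, set $K(\zeta^\circ)=Q_\alpha(\zeta^\circ)=0$.

Put $d_i(t)=1+Z_i(t)-Z_i(t_i)$ and $a_i=\frac12\int_{t_i}^{T_i}dt/d_i$. We may assume $a_i\to a\in[0,\infty]$.

Fix $b>0$. Since $d_i'\ge M_i$,
$$\Big|\int_{t_i}^{T_i}\frac{dt}{b+Z_i}-2a_i\Big|\le\frac{|\log(b+Z_i(t_i))|}{M_i}\to0.$$
Use this $b$ in the definition of $Q$, pass to the limit, and then optimize over $b$. We obtain
$$1\le Q_\alpha(\zeta^\circ)+\alpha a.\tag{11}$$

Next take a strictly feasible pair $(W,e)$ that is nearly optimal for $\zeta^\circ$. If $t^\circ>0$, replace $W$ by $W_{t'}$ with $t'<t^\circ$ close to $t^\circ$. By continuity in $L^2$, both properties persist. If $t^\circ=0$, use an $\mathcal F_0$-measurable pair from (A). In either case $W$ is $\mathcal F_{t_i}$-measurable for large $i$.

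Let $W^{(i)}=\int_{t_i}^{T_i}dB/d_i$. Its second moment is at most $1/M_i$, so $(W+W^{(i)},e)$ is eventually feasible. By orthogonality of martingale increments,
$$J_{\zeta_i}(W+W^{(i)})=J_{\zeta_i}(W)+\int_{t_i}^{T_i}\Big(\frac1{d_i}-\frac{Z_i}{2d_i^2}\Big)\ge J_{\zeta_i}(W)+a_i-\frac{Z_i(t_i)}{2M_i}.$$
Hence
$$K(\zeta^\circ)+a\le1.\tag{12}$$

If $t^\circ=0$, then (11) and (12) give $a\le1\le\alpha a$, which is impossible. So $\zeta^\circ$ is a genuine lift, and $K(\zeta^\circ)\le Q_\alpha(\zeta^\circ)-(1-\alpha)a$. Thus $\alpha(\zeta^\circ)\le\alpha$. $\square$

### 3.5 One more level always helps

Condition (B) produces a corner in $F_{\theta_0}$. We show that a new final level of length $\varepsilon$ gains order $\varepsilon^{3/2}$ from this corner and costs only $O(\varepsilon^2)$.

**Lemma 5.** *Assume (A) and (B), and let $0<\alpha(\zeta)<1$. Then some lift $\zeta'$ with one more level has $\alpha(\zeta')<\alpha(\zeta)$.*

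*Proof.* Discard empty levels, and let $(c,v)$ be the last one. Put $\alpha=\alpha(\zeta)$, and let $(\gamma,\nu)$ attain $K(\zeta)$. We have $\Gamma:=\gamma+Z(T)>0$, since otherwise $F_\theta(h)$ would be infinite for large $h$. The first alternative in (B) would give $K\ge Q_1>Q_\alpha$. Hence $V(w)=U_{\theta_0}(w)-\Gamma w^2/2$ is not concave.

Since $V$ is continuous and tends to $-\infty$ quadratically, some line lying above its graph touches it at two points. The convex function $F=F_{\theta_0}$ therefore has one-sided derivatives $w_-<w_+$ at some point $h_0$. Also $|F'(h)|\le C(1+|h|)$.

For small $\varepsilon<v/2$ and $0\le\kappa\le1$, define
$$\zeta^\kappa=\zeta+\kappa1_{[T-\varepsilon,T)},\qquad F^\kappa(h)=\sup_w\Big\{hw+V(w)-\frac{\kappa\varepsilon}2w^2\Big\},\qquad G^\kappa=\mathcal L_{c+\kappa,\varepsilon}F^\kappa .$$
We keep $\gamma$ and $\nu$ fixed. In the representation (10), the only effect of $\kappa$ is to subtract $\frac\kappa2\int E(W-W_t)^2$ over the last interval. Thus $G^\kappa\le G^0$ everywhere. For the same reason, the contribution of every other type to $D$ does not increase.

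*The gain near the corner.* Let $E_u$ and $\mathrm{Var}_u$ refer to the law $N(x,\varepsilon)$ tilted by $e^{uF}$. At almost every $h$, the right derivative of $F^\kappa(h)$ at $\kappa=0$ is $-\varepsilon F'(h)^2/2$. For small $\varepsilon$, dominated convergence gives
$$\delta_\varepsilon(x):=\lim_{\kappa\downarrow0}\frac{G^0(x)-G^\kappa(x)}\kappa=\frac\varepsilon2E_c[F'^2]-\int_0^1u\,\mathrm{Var}_{uc}(F)\,du\ \ge0.$$
Let $\ell$ be the function with $\ell(0)=0$ and slopes $w_-$ and $w_+$ on the negative and positive half-lines. Put $x=h_0+s\sqrt\varepsilon$ and let $\varepsilon\to0$. Then $(F(x+\sqrt\varepsilon g)-F(h_0))/\sqrt\varepsilon\to\ell(s+g)$, and the tilting density tends to one. Hence
$$\frac{\delta_\varepsilon(h_0+s\sqrt\varepsilon)}\varepsilon\to\frac12\Big(E\ell'(s+g)^2-\mathrm{Var}\,\ell(s+g)\Big)>0.$$
The limit is positive because equality in the Gaussian Poincaré inequality holds only for affine functions. By Fatou's lemma, for some $\eta>0$ and all small $\varepsilon$,
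$$\int_{|x-h_0|\le\sqrt\varepsilon}\delta_\varepsilon(x)\,dx\ge\eta\,\varepsilon^{3/2}.\tag{13}$$

*Passing through the earlier levels.* The intermediate functions in the recursion for $\Phi_\zeta[F]$ are convex and finite almost everywhere, hence finite everywhere. If $G\ge\widetilde G$, then
$$\mathcal L_{c_j,v_j}G-\mathcal L_{c_j,v_j}\widetilde G\ge E_*\Big[\frac{1-e^{-c_j(G-\widetilde G)}}{c_j}\Big].$$
Here $E_*$ is the Gaussian transition kernel tilted by $e^{c_jG}$, and for $c_j=0$ the bracket means $G-\widetilde G$. Apply this inequality and Fatou's lemma at each level up to time $T-\varepsilon$. This gives
$$\liminf_{\kappa\downarrow0}\frac{K(\zeta)-D(\zeta^\kappa,\gamma,\nu)}\kappa\ge\pi(\theta_0)\,E\,\delta_\varepsilon(X),$$
where $X$ is the endpoint of the Markov chain with these tilted kernels.

The last transition of the chain, from $x'$ to $x$, has density $e^{c(G^0(x)-\mathcal L_{c,v}F(x'))}$ with respect to $N(x',v-\varepsilon)$. We have $G^0\ge0$, and the law of $x'$ does not depend on $\varepsilon$. So the density of $X$ is bounded below near $h_0$, uniformly in $\varepsilon<v/2$. By (13), the lower limit above is at least $\eta'\varepsilon^{3/2}$, with $\eta'>0$ independent of $\varepsilon$.

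*The cost.* Use the old maximizer $\sigma\le1/b$ in (5) for the new lift. This gives
$$Q_\alpha(\zeta^\kappa)\ge Q_\alpha(\zeta)-\frac{\alpha\kappa\varepsilon^2}{4b^2}.$$
Choose first $\varepsilon$ and then $\kappa$ small enough. Then $K(\zeta^\kappa)<Q_\alpha(\zeta^\kappa)$, as required. $\square$

Lemmas 4 and 5 together prove the following general statement.

**Theorem 1 (The hierarchy does not terminate).** *In a scalar model satisfying (A) and (B), $0<\alpha_r<1$ implies $\alpha_{r+1}<\alpha_r$.*

**Theorem 2 (Sectional threshold – nested bounds).** *Let $0<q\le1$ and $0<\beta<1/2$. Define $\alpha_r^{sec}$ by (7) and (8). Then, for every $r\ge1$,*
$$2\beta\le\alpha_{sec}<\alpha_{r+1}^{sec}<\alpha_r^{sec}<1.$$

*Proof.* For (A), take $W=1_{\theta=+1}$. For (B), take $\theta_0=+1$: if $\nu>0$, then $\nu|w|^q-\Gamma w^2/2$ has a strict local minimum at zero. Condition (C) holds because $(2\beta-1)M_q<0$.

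Lemma 3 and (3) give $2\beta\le\alpha_{sec}\le\alpha_r^{sec}<1$ for every $r$. Theorem 1 shows that the sequence decreases strictly, so no term equals $\alpha_{sec}$. $\square$

### 3.6 Special case: $q\to0$

In [21], exactness in the limit $q\to0$ is offered as evidence that the lifted bound is nearly optimal. We now show that it is already wrong at first order in $q$.

**Theorem 3 (Sectional threshold – small $q$).** *Fix $0<\beta<1/2$. There are $c,C>0$ such that, for all sufficiently small $q$,*
$$2\beta\le\alpha_{sec}<\alpha_2^{sec}\le\alpha_1^{sec}-cq,\qquad\alpha_1^{sec}\le2\beta+Cq.$$

*Proof.* We drop the superscript and put $p=\beta/(1-\beta)<1$.

*Step 1: the limit of one level.* A single level $(c_1,v_1)$ with $\lambda=c_1\sqrt{v_1}>0$ rescales to $\zeta=(1,\lambda^2)$. For this lift,
$$D=\frac\gamma2+\beta\log Y_+(0,\gamma)+(1-\beta)\log Y_-(0,\gamma),$$
where
$$Y_\pm(x,\gamma)=\int\sup_w\exp\Big(-\frac{(y-\lambda w)^2}2+xw-\frac{\gamma w^2}2\pm\nu|w|^q\Big)\frac{dy}{\sqrt{2\pi}}.$$
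Suppose that $q\to0$ and
$$\lambda\to\infty,\qquad q\nu\to a\in[0,\infty),\qquad\lambda e^{-\nu}\to z\in(0,\infty),\qquad\gamma\to\gamma_0\in[0,\infty).\tag{14}$$
Put $m_\pm(x)=(2\pi)^{-1/2}\int|w|^{\pm a}e^{xw-\gamma_0w^2/2}dw$. Then
$$\liminf e^{-2\nu}Y_+\ge zm_+,\qquad\liminf Y_-\ge1+zm_-.\tag{15}$$
To see this, choose $w=y/\lambda$, except that for $Y_-$ choose $w=0$ when $|y|\le\sqrt\lambda$. Then use Fatou's lemma.

If $a<1$ and $\gamma_0>0$, the right sides of (15) are the limits. Indeed, substitute $y=\lambda u$. For $Y_+$, the bound $\nu(|w|^q-1)\le q\nu|w|$ gives dominated convergence. For $Y_-$, the range $|w|\le\delta/\lambda$ contributes at most $1+\delta+o(1)$. On the remaining range,
$$e^{-\nu(|w|^q-1)}\le|w|^{-q\nu}\le|u|^{-q\nu}\big(1+\lambda|u-w|/\delta\big),$$
which again gives domination. Now let $\delta\to0$.

We also have $Q_\alpha(\zeta)=\alpha\log\lambda+\frac\alpha2\log\frac e\alpha+o(1)$. Suppose $(\alpha-2\beta)/q\to s$. Then
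$$\liminf\,(D-Q_\alpha)\ge\mathcal G(a,z,\gamma_0)-as,\tag{16}$$
$$\mathcal G=\frac{\gamma_0}2+\beta\log\frac{m_+(0)}z+(1-\beta)\log(1+zm_-(0))-\beta\log\frac e{2\beta}.$$
The right side of (16) is the limit when $a<1$ and $\gamma_0>0$. Taking $a=1/2$, $z=\gamma_0=1$ and $s$ large proves $\alpha_1\le2\beta+Cq$.

*Step 2: optimal parameters satisfy (14).* Take any sequence $q\to0$, with optimal one-level lifts and optimal multipliers. These exist by Lemmas 4 and 2. It suffices to find a subsequence on which $(\alpha_1-\alpha_2)/q$ is bounded away from zero. We may assume $(\alpha_1-2\beta)/q\to s$.

Suppose first that $\lambda$ stays bounded. Normalize $T=1$ and pass to a limiting lift. Let $b,\sigma$ correspond to this lift and to $\alpha=2\beta$, and put $W^0=\int_0^1\sigma\,dB$. Let $W=W^0$ on $\{\theta=+1\}$ and $W=1_{\mathcal E}W^0$ on $\{\theta=-1\}$, where $\mathcal E$ is independent of $\theta$ and has probability $p$.

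If $\mathcal E\in\mathcal F_0$, then $EW^2=1$, $J(W)=Q_{2\beta}$, and $\frac d{du}J(uW)=b$ at $u=1$. Take instead $\mathcal E=\{|B_t|>\tau\sqrt t\}$, with $P(|g|>\tau)=p$ and $t$ small. Put $\eta=(1-\beta)E(g^2-1)1_{|g|>\tau}>0$. This choice raises $EW^2$ by $\eta t/b^2+O(t^2)$ and raises $J$ by $\eta t/b+O(t^2)$. After normalizing $W$,
$$J(W)=Q_{2\beta}+\frac{\eta t}{2b}+O(t^2)>Q_{2\beta}.$$
Shrinking $\mathcal E$ slightly preserves this inequality and makes $W$ feasible for all small $q$. This contradicts $\alpha_1\to2\beta$. Hence $\lambda\to\infty$.

Return to $\zeta=(1,\lambda^2)$. Jensen's inequality gives, for $u>0$,
$$\log Y_\pm(0,\gamma)\ge\log(\lambda u)-\frac{\gamma u^2}2\pm\nu u^qM_q.$$
Also $Y_-(0,\gamma)\ge1$. Hence, for $0<u\le1$ and $0\le\rho\le1-\beta$,
$$\alpha_1\log\lambda+1\ge D\ge(\beta+\rho)\log\lambda+\rho\log u+\frac\gamma2(1-\beta-\rho)+\nu M_q(\beta-\rho u^q).$$
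Choose $u$ small and fixed, and $\rho=\beta u^{-q}$, so that $\beta+\rho\ge\alpha_1+q$. This shows that $q\log\lambda$ and $\gamma$ are bounded. Next choose $u=1$, first with $\rho=0$ and then with $\rho=1-\beta$. This gives $\nu M_q=\log\lambda+O(1)$. Since $M_q=1+O(q)$, condition (14) holds along a subsequence.

By (16), $\mathcal G(a,z,\gamma_0)\le as$. Finiteness forces $a<1$ and $\gamma_0>0$. If $a=0$, then $m_\pm(0)=\gamma_0^{-1/2}$, and the inequality $1+u>u^p$ gives $\mathcal G>0$. So $0<a<1$.

*Step 3: an entropy deficit.* By Step 1 and the optimality of $\alpha_1$, the function $\mathcal G-as$ is nonnegative on $(0,1)\times(0,\infty)^2$. At our limit point it therefore vanishes together with its gradient.

Let $W$ have, given $\theta=+1$ and $\theta=-1$ respectively, laws proportional to
$$|w|^ae^{-\gamma_0w^2/2}dw\qquad\text{and}\qquad\delta_0+\frac z{\sqrt{2\pi}}|w|^{-a}e^{-\gamma_0w^2/2}dw.$$
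Let $W_\pm$ have these laws conditioned to be nonzero, and put $\iota=1_{W\ne0}$. The derivatives in $\gamma_0$, $z$ and $a$ give
$$EW^2=1,\qquad P(\iota=1\mid\theta=-1)=p,\qquad s=\beta\big(E\log|W_+|-E\log|W_-|\big).$$
Write $H$ for discrete entropy and $\mathsf h$ for differential entropy. The identity $\mathcal G=as$ becomes
$$H(\iota\mid\theta)+\beta\,\mathsf h(W_+)+\beta\,\mathsf h(W_-)=\beta\log\frac{2\pi e}{2\beta}.$$
Put $u=t^{-1/2}$, and let $I(t)$ be the mutual information between $W$ and $W+ug$ given $\theta$. By the chain rule,
$$I(t)-\beta\log\frac t{2\beta}=\beta\sum_\pm\big(\mathsf h(W_\pm+ug)-\mathsf h(W_\pm)\big)-H(\iota\mid W+ug,\theta).$$

Bound $\mathsf h(W_\pm+ug)$ by the cross entropy against the density of $W_\pm$. Both densities are at most $C|w|^{-a}$, so each difference in the sum is at most
$$\frac{\gamma_0u^2}2+aE\big|\log|1+ug/W_\pm|\big|\le\frac{\gamma_0u^2}2+C\int_0^\infty\log\Big(1+\frac uw\Big)\frac{dw}{w^a}=O(u^{1-a}).$$
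On the other hand, the event $\{\theta=-1,\ \iota=1,\ |W+ug|\le u\}$ has probability of order $u^{1-a}$. On it, the posterior probability of $\iota=1$ is $O(u^{1-a})$. So the conditional entropy is at least a constant times $u^{1-a}\log(1/u)$. We can therefore fix a large $t$ with
$$I(t)<\beta\log\Big(1+\frac t{2\beta}\Big).\tag{17}$$

*Step 4: a second level.* Let $\zeta^\kappa$ have the levels $(1-\kappa,t)$ and $(1,\lambda^2-t)$. Replace $\gamma$ by $\gamma+\kappa t$, which leaves $F_\theta$ unchanged. Step 1, with $\lambda^2-t$ and $\gamma+t$ in place of $\lambda^2$ and $\gamma$, gives
$$\frac{\exp(\mathcal L_{1,\lambda^2-t}F_\theta(x))}{Y_\theta(0,\gamma)}\to\Lambda_\theta(x):=E\big[e^{xW-tW^2/2}\mid\theta\big].$$
Both sides integrate to one against $N(0,t)$, so the convergence also holds in $L^1$. The increase in $D$ therefore tends to
$$\frac{\kappa t}2+\frac1{1-\kappa}\int\log E\big[\Lambda_\theta(\sqrt t\,g)^{1-\kappa}\big]\,d\pi=\kappa I(t)+o(\kappa).$$
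By (5), using the old $\sigma$ and $b\to2\beta$, the increase in $Q_{\alpha_1}$ is at least $\kappa\beta\log(1+t/2\beta)$ in the limit.

By (17), for a small fixed $\kappa$, the difference $Q_{\alpha_1}(\zeta^\kappa)-K(\zeta^\kappa)$ stays above a positive constant. Now $Q_{\alpha_1}(\zeta^\kappa)=O(1/q)$, and concavity gives $Q_\alpha\ge(\alpha/\alpha_1)Q_{\alpha_1}$ for $\alpha\le\alpha_1$. Hence $\alpha(\zeta^\kappa)\le\alpha_1-cq$. $\square$

## 4 Nested lifting of the strong threshold

### 4.1 Strong threshold preliminaries

Let $S_{str}$ be the union of the sets $S_{sec}$ over all supports of size $k$. Strong recovery holds exactly when $\xi_{str}=\min_{S_{str}}|Ax|$ is positive. As in [21], we record the support by the marks $e_i=-1$. This leads to a model with a single type and two constraints:
$$f(w,e)=\big(-e|w|^q,\ e-1+2\beta\big),\qquad U(w)=\big|\nu_1|w|^q-\nu_2\big|+(2\beta-1)\nu_2.\tag{18}$$
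Let $\alpha_r^{str}$ be given by (8) for this model. Then $\alpha_1^{str}$ is the lifted strong bound of [21].

### 4.2 Lower-bounding $\xi_{str}$

Each $x\in S_{str}$ admits marks satisfying both summed constraints, so Lemma 3 applies. We check the three conditions.

For (A), let $(W,e)=(1,-1)$ with probability $\beta/2$, and $(W,e)=(0,1)$ otherwise.

For (B), if $\nu_1=0$ then $U=2\beta\nu_2\ge0$. If $\nu_1>0=\nu_2$, then $U-\Gamma w^2/2$ has a strict local minimum at zero. If both multipliers are positive, $U'$ jumps upward at $(\nu_2/\nu_1)^{1/q}$.

For (C), choose $\tau$ with $P(|g|>\tau)=\beta$ and take $\nu=(1,\tau^q)$. Then $EU(g)=2E|g|^q1_{|g|>\tau}-M_q$, which is negative when $\beta<\bar\beta_{str}$.

**Theorem 4 (Strong threshold – nested bounds).** *Let $0<q\le1$ and $0<\beta<\bar\beta_{str}$. Then, for every $r\ge1$,*
$$2\beta\le\alpha_{str}<\alpha_{r+1}^{str}<\alpha_r^{str}<1.$$

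*Proof.* Lemma 3 and (3) give $2\beta\le\alpha_{str}\le\alpha_r^{str}<1$ for every $r$. Apply Theorem 1. $\square$

## 5 Nested lifting of the weak threshold

### 5.1 Weak threshold preliminaries

In this section $0<q<1$. By changing the signs of columns, we may assume $\tilde x\ge0$. Take $\Theta=[0,\infty]$ and
$$f(\theta,w)=\theta^q-|\theta+w|^q,\qquad f(\infty,w)=0.$$
This function is continuous, and $|f|\le|w|^q$. Recovery fails exactly when $\ker A$ meets, for some $t>0$, the set
$$S_{weak}(t)=\Big\{x:\ |x|=1,\ \sum_if(t\tilde x_i,\sqrt n\,x_i)\ge0\Big\}.$$
Put $\xi_{weak}(t)=\min_{S_{weak}(t)}|Ax|$.

Let $\mathcal P_{weak}$ consist of all laws on $[0,\infty]$ with $\pi(\{0\})\ge1-\beta$. Let $\mathcal P_{flat}$ consist of the laws $(1-\beta)\delta_0+\beta\delta_\theta$ with $\theta\in[0,\infty]$. Both families are compact. For $\bullet\in\{weak,flat\}$, put
$$\alpha_r^\bullet=\max_{\pi\in\mathcal P_\bullet}\alpha_r(\pi).$$
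The maximum is attained by Lemma 3. The weak formula of [21] is written with one common magnitude and gives $\alpha_1^{flat}$. Allowing unequal magnitudes gives $\alpha_1^{weak}$.

We also need a way to prove failure. We use the following consequence of [1]. If $\mathcal C_n$ are closed convex cones and $\liminf n^{-1}E|\Pi_{\mathcal C_n}g|^2>\alpha$, then $\ker A$ contains a nonzero point of $\mathcal C_n$ with probability tending to one.

**Lemma 6.** *Let $\theta>0$, $s\in\mathbb R$ and $0<\delta\le1-\beta$. Let $\psi$ be Lipschitz, and suppose that*
$$\beta q\theta^{q-1}\big(E|\theta+g-s|-\theta\big)+\delta\big(1-q+qE|\psi(g)|\big)<0.\tag{19}$$
*Then*
$$\alpha_{weak}\ge\alpha_{flat}\ge\frac{\big(\beta+\delta Eg\psi(g)\big)_+^2}{\beta(1+s^2)+\delta E\psi(g)^2}.\tag{20}$$
*In particular, $\alpha_{flat}>\beta$ for every $0<\beta<1$.*

*Proof.* Take $\tilde x=\theta1_{\mathcal K}$, and fix a set $\mathcal K'$ of $\lfloor\delta n\rfloor$ further coordinates. Consider the vectors $w$ supported on $\mathcal K\cup\mathcal K'$ with $|w|\le n$ and
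$$q\theta^{q-1}\sum_{\mathcal K}\big(|\theta+w_i|-\theta\big)+\sum_{\mathcal K'}\big(1-q+q|w_i|\big)\le0.$$
They form a compact convex set that does not contain zero, so they generate a closed convex cone. By concavity of $u\mapsto u^q$, each such $w$ satisfies $\sum|\tilde x_i+w_i|^q\le\sum|\tilde x_i|^q$. So recovery fails whenever the kernel meets this cone nontrivially.

Set $w_i=g_i-s$ on $\mathcal K$ and $w_i=\psi(g_i)$ on $\mathcal K'$. By (19), this vector belongs to the set with probability tending to one. On that event the projection of $g$ onto the cone has norm at least $g\cdot w/|w|$. This proves (20).

For the last claim, take $\psi(g)=g$, $\theta=s^{-1/2}$ and $\delta=q\beta s^{3/2}/4$, with $s>0$ small. Then $E|\theta+g-s|-\theta\le-s/2$, so (19) holds. The right side of (20) is at least $\beta+\delta-\beta s^2>\beta$. $\square$

### 5.2 Lower-bounding $\xi_{weak}$

Let $\alpha>\alpha_r^\bullet$, and fix a sequence of signals in the corresponding class. We must show that $\xi_{weak}(t)>0$ for all $t$ at once.

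Divide $[0,\infty]$ into $n$ intervals whose images under $\arctan$ have equal length. As $t$ increases, the list of intervals containing $t\tilde x_1,\dots,t\tilde x_n$ takes at most $n^2+1$ values. Choose one representative $t$ for each value. The function $f(\theta,w)/(1+w^2)$ is continuous in $\theta$ uniformly in $w$. Hence $\bigcup_tS_{weak}(t)$ is covered by the representative sets, once their constraints are relaxed by $o(n)$.

Select one of these relaxed sets for each $n$, in any way. Every subsequence has a further subsequence whose empirical laws converge to some $\pi\in\mathcal P_\bullet$. Along it, Lemma 3 gives an exponentially small probability of meeting the kernel. So the largest of these probabilities is exponentially small, and a union bound gives
$$\alpha_\bullet\le\alpha_r^\bullet.\tag{21}$$

**Theorem 5 (Weak threshold – nested bounds).** *Let $0<q<1$ and $0<\beta<\bar\beta_{weak}$. Then, for $\bullet\in\{weak,flat\}$ and every $r\ge1$,*
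$$\beta<\alpha_\bullet<\alpha_{r+1}^\bullet<\alpha_r^\bullet<1.$$

*Proof.* Every $\pi\in\mathcal P_{weak}$ has $\int Ef(\theta,g)\,d\pi\le\beta N_q-(1-\beta)M_q<0$. So (C) holds, and $\alpha_r^\bullet<1$. Lemma 6 and (21) give $\alpha_r^\bullet>\beta$ for every $r$.

Let $\pi$ attain $\alpha_{r+1}^\bullet$. Suppose it were carried by $\{0,\infty\}$. The level $(0,1)$, with $\gamma=\sqrt\beta$ and $\nu\to\infty$, would then give $K\le\sqrt\beta=Q_\beta$, contradicting $\alpha_{r+1}(\pi)>\beta$. So $\pi$ charges $(0,\infty)$, and (A) holds with $W=-\min(\theta,1/2)$.

Condition (B) holds with $\theta_0=0$, because for $\nu>0$ the second derivative of $-\nu w^q$ tends to $+\infty$ as $w\downarrow0$. By Theorem 1,
$$\alpha_{r+1}^\bullet=\alpha_{r+1}(\pi)<\alpha_r(\pi)\le\alpha_r^\bullet.$$
Since (21) holds for every $r$, it too is strict. $\square$

### 5.3 Special case: $q\to1$

At this end of the range, the gaps in Theorem 5 are too small to affect the leading correction to (1). That correction can be computed.

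**Theorem 6 (Weak threshold – $q$ near one).** *Fix $0<\beta<1$, and let $\nu>0$ be the minimizer in (1). As $q\uparrow1$,*
$$\alpha_{weak}=\alpha_{\ell_1}(\beta)-\beta\nu^2(1-q)\log\log\frac1{1-q}+O(1-q).$$
*The same expansion holds for $\alpha_{flat}$ and, uniformly in $r$, for $\alpha_r^{weak}$ and $\alpha_r^{flat}$.*

*Proof.* Put $\varepsilon=1-q$ and $L=\log\log(1/\varepsilon)$. Stationarity in (1) reads $(1-\beta)E(|g|-\nu)_+=\beta\nu$. By (21), it suffices to bound $\alpha_{flat}$ from below and $\alpha_1^{weak}$ from above.

*Lower bound.* In Lemma 6 take
$$\delta=1-\beta,\qquad\psi(g)=\mathrm{sgn}(g)(|g|-\nu)_+,\qquad\theta=2\sqrt{\log(1/\varepsilon)},\qquad s=\nu\theta^\varepsilon+\frac{4\varepsilon}\beta.$$
Since $E|\theta+g-s|-\theta=-s+o(\varepsilon)$, condition (19) holds. The right side of (20) equals $\alpha_{\ell_1}^2/(\alpha_{\ell_1}+\beta(s^2-\nu^2))$. As $s^2-\nu^2=\nu^2\varepsilon L+O(\varepsilon)$, this is the required bound.

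*Upper bound.* Put
$$R_\theta=E\sup_w\{2gw-w^2+2\nu f(\theta,w)\}.$$
Every maximizer has $|w|\le C(1+|g|)$. For finite $\theta$, let $\omega=\max(\theta,1)^{-\varepsilon}$. We have
$$f(\theta,w)\le\omega\big(\theta-|\theta+w|\big)+C\varepsilon(1+w^2).$$
For $\theta\ge1$, this follows from $u-u^q\le\varepsilon u\log_+u$ with $u=|1+w/\theta|$. For $\theta\le1$, use the same inequality with $u=|\theta+w|$, together with $\theta^q\le\theta+\varepsilon$. In particular,
$$R_0\le E(|g|-\nu)_+^2+C\varepsilon.$$

With $\nu'=\nu\omega$ and $y=g+\theta$, direct maximization gives
$$\sup_w\big\{2gw-w^2+2\nu'(\theta-|\theta+w|)\big\}=(g-\nu')^2-\big[(y-\nu')^2-(|y|-\nu')_+^2\big].$$
The bracket is nonnegative, and it is at least $\nu'^2$ when $y\le0$. Therefore
$$R_\theta\le1+\nu^2\omega^2P(g\le\theta)+C\varepsilon.$$
If $\theta\ge\sqrt{\log(1/\varepsilon)}$, then $\omega^2\le e^{-\varepsilon L}$. Otherwise $P(g>\theta)\ge\varepsilon L$ for small $\varepsilon$. Also $R_\infty=1$. Hence every $\pi\in\mathcal P_{weak}$ satisfies
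$$\int R_\theta\,d\pi\le\widehat\alpha:=\alpha_{\ell_1}-\beta\nu^2\varepsilon L+C\varepsilon.$$
Use the single level $(0,1)$ with the multipliers $\gamma=\sqrt{\widehat\alpha}$ and $\nu\gamma^{q-1}$. Since $\mathcal P_{weak}$ is invariant under dilations,
$$D=\frac\gamma2+\frac1{2\gamma}\int R_{\gamma\theta}\,d\pi\le\sqrt{\widehat\alpha}=Q_{\widehat\alpha}.$$
Thus $\alpha_1^{weak}\le\widehat\alpha$. $\square$

**Remark.** The numerical results of [21] suggested that every threshold improves as $q$ decreases. For the weak threshold this is false. For large $\theta$ we have $\theta^q-E|\theta+g|^q\sim\frac12q(1-q)\theta^{q-2}$, so $N_q>0$ and $\bar\beta_{weak}<1$. Fix $q$ and take $\beta\in(\bar\beta_{weak},1)$. The threshold at this $q$ equals $1$, which exceeds $\alpha_{\ell_1}(\beta)$. By Theorem 6, the threshold at exponents close to one is less than $\alpha_{\ell_1}(\beta)$. A related reversal, for simultaneous recovery of all vectors with given signs, was found in [23].

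## 6 Conclusion

For $0<q<1$ and every sparsity below the critical values (2), each of the three lifted bounds of [21] is the first term of a strictly improving infinite sequence of valid bounds. The reason is the same in all cases. The scalar maximization has a jump, and a short additional level gains more from that jump than it costs.

The two familiar exact cases each escape one step of this argument. For the weak threshold at $q=1$ there is no jump. At $q=0$ the constraint is discontinuous, and the optimum can be approached with lifting parameters tending to infinity.

We have not proved that $\alpha_r$ converges to the true threshold, and none of our results requires it. Outside the regimes of Theorems 3 and 6, we show that the gaps are positive but do not estimate them. They may be numerically small, and their rate of decay in $r$ remains open.
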